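\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On measuring the lack of fit of a circular regression model with wrapped Cauchy errors of unknown concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider circular regression with wrapped Cauchy errors whose concentration is only known to lie in a compact subinterval of $(0,1)$. We ask how accurately one can determine the mean cosine distance between the true regression function and a given candidate. We assume neither smoothness nor replication, but only that the angle between the two functions never exceeds a known constant $a<\pi$. For distinct covariates, the minimax rate for this distance, and for the concentration, is exactly $n^{-\kappa/2}\sqrt{\log n}$, where $\kappa\in(0,1)$ is a harmonic measure in a slit annulus. We also find the minimax separation for testing whether the distance exceeds a tolerance, for all tolerances from zero up to a fixed constant. At zero it is $n^{-1/2}$. Under a similar restriction on the angles, the Jammalamadaka--Jim\'enez-Gamero--Meintanis statistic with positive weights, applied to the residuals of a M\"obius fit, detects distances of this order. For real responses with Cauchy errors and an arbitrary regression function with a known bound, the same method gives the minimax rate $\sqrt{\log\log n/n}$ for a scale ranging over a compact interval.
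\end{abstract}

\section{Introduction}\label{sec:intro}

A direction often has to be predicted from other measurements, such as the wind direction at one site from that at another. The prediction errors then have two sources, the noise and the inadequacy of the regression function. Only the second can be reduced by better modelling, so it is useful to know its size.

Let $\Omega=\{z\in\mathbb C:|z|=1\}$. A variable $\varepsilon=e^{i\theta}$ has the wrapped Cauchy distribution $WC(\delta)$, where $\delta=e^{-\gamma}\in(0,1)$, if $\theta$ has the density
\[
P_\gamma(\theta)=\sum_{t\in\mathbb Z}e^{-\gamma|t|}e^{it\theta}=\frac{\sinh\gamma}{\cosh\gamma-\cos\theta}
\]
with respect to $\sigma(d\theta)=d\theta/2\pi$. We observe
\begin{equation}\label{model}
Y_j=m(x_j)\,\varepsilon_j,\qquad j=1,\dots,n,
\end{equation}
where the $x_j$ are fixed covariates, $m$ takes values in $\Omega$, and the $\varepsilon_j$ are independent $WC(\delta)$ errors. Kato, Shimizu and Shieh \cite{KSS} take $x_j\in\Omega$ and a regression function of the M\"obius form
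\begin{equation}\label{mobius}
x\mapsto\beta_0\frac{x+\beta_1}{1+\overline{\beta_1}x},\qquad \beta_0\in\Omega,\ \beta_1\in\mathbb C .
\end{equation}
For a candidate regression function $g$, let $\varphi_n(t)=n^{-1}\sum_j(Y_j/g(x_j))^t$ be the empirical characteristic function of the residuals. Halaj, Klar, Milo\v sevi\'c and Veljovi\'c \cite{HKMV} take for $g$ the fitted M\"obius function and use the statistic of \cite{JJM},
\begin{equation}\label{Tn}
T_n=n\sum_{t\ge0}|\varphi_n(t)-\widehat\delta^{\,t}|^2\omega(t),
\end{equation}
with nonnegative weights $\omega(t)$. They derive its limit law when the model is correct, and in their data examples they read a large $p$-value as support for the whole model. However, $T_n$ sees only the pooled residuals, and these are spread out both by a wrong regression function and by a smaller $\delta$.

Our aim is to determine how well the two effects can be separated. Write $m(x_j)/g(x_j)=e^{i\Delta_j}$ with $\Delta_j\in(-\pi,\pi]$, and measure the lack of fit of $g$ by
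\[
D=\frac1n\sum_{j=1}^n(1-\cos\Delta_j)=\frac1{2n}\sum_{j=1}^n|m(x_j)-g(x_j)|^2 .
\]
Knowing only that $\delta\in[\delta_0,\delta_1]\subset(0,1)$, we want to estimate $D$ and to test
\begin{equation}\label{H0}
H_0:\ D\le\tau
\end{equation}
for a given tolerance $\tau\ge0$.

Some restriction is needed. Suppose that $\delta=\delta_1$ and that the $e^{i\Delta_j}$ are drawn independently from $WC(\delta_0/\delta_1)$. Then $D$ is close to $1-\delta_0/\delta_1$, but the data have exactly the same law as under $m=g$ and $\delta=\delta_0$. We therefore assume that $|\Delta_j|\le a$ for a known $a<\pi$, so that $g$ is never almost opposite to $m$. Nothing else is required of $m$.

Under this assumption, and for distinct covariates, we show that the minimax rate for $D$ and for $\delta$ is $n^{-\kappa/2}\sqrt{\log n}$. Here $\kappa$ is the probability that a planar Brownian motion started at $-1$ leaves the annulus $\delta_0<|z|<1/\delta_0$ before it meets the arc $\{e^{i\theta}:|\theta|\le a\}$. We also find the minimax separation for \eqref{H0} for all $0\le\tau\le(1-\cos a)/4$. With positive weights, $T_n$ detects a lack of fit of the order that is optimal at $\tau=0$.

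Lack-of-fit tests for circular responses usually compare the fit with a smoother \cite{MFC}. Estimators of the noise level likewise rely on some smoothness of the regression function \cite{SGWH,AP}. Without smoothness, and with normal errors of known variance, the attainable squared distance is of order $n^{-1/2}$ \cite{Li}. This is lost when the variance is only known to lie in a fixed interval \cite{Baraud}.

The closest results concern location mixtures with an unknown scale. Ishwaran \cite{Ishwaran} related the rates to tail constraints on the mixing law, for errors built from exponential variables. Butucea and Matias \cite{BM} obtained logarithmic rates for stable noise, including Cauchy noise, when the scale is identified by a lower bound on the characteristic function of the signal. Schwarz and Van Bellegem \cite{SVB} identified the noise level through a gap in the support of the signal, as we do, and proved consistency. For normal errors and bounded means, Kotekal \cite{Kotekal} showed that the minimax root mean squared error for the variance is of order $\log\log n/\log n$. We show that the rate in the same problem with Cauchy errors is $\sqrt{\log\log n/n}$. To our knowledge, neither this rate nor the rates on the circle were known.

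Section \ref{sec:stat} introduces the statistic, Section \ref{sec:asym} states the results, and Section \ref{sec:ex} gives two examples. The assumptions are collected in Appendix \ref{app:ass}, and the proofs are in the remaining appendices.

\section{Test statistic}\label{sec:stat}

Until Theorem \ref{thm3}, $g$ is nonrandom. By conditioning, this covers any function fitted to an independent sample. Put $\gamma_0=-\log\delta_0$ and $\gamma_1=-\log\delta_1$, so that $\gamma_1\le\gamma\le\gamma_0$, and let $K=[-a,a]+2\pi\mathbb Z$. If $\mu_n$ is the empirical distribution of the $\Delta_j$, then $\varphi_n(t)$ has expectation
\begin{equation}\label{phi}
\varphi(t)=e^{-\gamma|t|}\int e^{it\theta}\mu_n(d\theta),\qquad t\in\mathbb Z .
\end{equation}
Multiplication by $e^{u|t|}$ removes Cauchy noise of scale $u$. For $u<\gamma$ the remaining distribution has a positive density, whereas for $u=\gamma$ it has no mass near $\pi$. We therefore look for the first $u$ at which the mass seen through a window at $\pi$ disappears. Lindsay \cite{Lindsay} uses the first zero of a deconvolved moment determinant in a similar way for finite normal mixtures.

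The window must be small on $K$, to control the bias, and must not grow too fast off the real axis, to control the variance. Write $z=\theta+iy$. Let $h$ be the continuous $2\pi$-periodic function on the strip $|y|\le\gamma_0$ that equals $0$ on $K$, equals $1$ on the lines $y=\pm\gamma_0$, and is harmonic elsewhere. The exponent described above is $\kappa=h(\pi)\in(0,1)$. In terms of the Weierstrass function $\wp$ with periods $2\pi$ and $2i\gamma_0$,
\begin{equation}\label{kappa}
\begin{gathered}
\kappa=\frac{I_1}{I_1+I_2},\\
I_1=\int_0^{\pi-a}\frac{d\theta}{\sqrt{\wp(\theta)-\wp(\pi-a)}},\qquad
I_2=\int_0^{\gamma_0}\frac{dy}{\sqrt{\wp(\pi-a)-\wp(iy)}} .
\end{gathered}
\end{equation}

Let $W$ be the multivalued holomorphic function off $K$ with $\re W=h$ and $W(\pi)=\kappa$, and put $\ell=\gamma_0/(1-\int h\,d\sigma)$. For $\lambda\in\ell\mathbb N$, define the Chebyshev-type window
\[
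S_\lambda(z)=c_\lambda(1-\cos z)\cosh^2\frac{\lambda W(z)}2=\sum_{t\in\mathbb Z}s_te^{itz},
\]
where $c_\lambda$ is chosen so that $s_0=1$. Lemma \ref{lem1} in Appendix \ref{app:window} proves \eqref{kappa}. It also shows that $S_\lambda$ is single-valued, holomorphic on the whole strip and nonnegative on $\mathbb R$. Set
\[
M_n(u)=\sum_{t\in\mathbb Z}s_te^{u|t|}\varphi_n(t),\qquad 0\le u\le\gamma_0 .
\]
Let $\widetilde\gamma_\lambda$ be the smallest $u$ with $M_n(u)\le0$, or $\gamma_0$ if there is none. Our estimators are
\[
\widetilde\delta_\lambda=e^{-\widetilde\gamma_\lambda},\qquad
\widetilde D_\lambda=1-\frac{\re\varphi_n(1)}{\widetilde\delta_\lambda},
\]
and we reject \eqref{H0} for large values of $\widetilde D_\lambda-\tau$. Like $T_n$, these statistics use the covariates only to form the residuals.

\section{Asymptotic properties}\label{sec:asym}

Unless stated otherwise, $c$, $C$, $n_0$ and the constants implied by $\asymp$ are positive and depend only on $a$, $\delta_0$ and $\delta_1$. Assumption A says that the errors are $WC(\delta)$ with $\delta\in[\delta_0,\delta_1]$, Assumption B that all $|\Delta_j|\le a<\pi$, and Assumption C that the covariates are distinct. Put
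\[
b_\lambda=\sqrt\lambda\,e^{-\kappa\lambda}.
\]

\begin{theorem}\label{thm1}
Under Assumptions A and B there is a constant $\lambda_0\ge1$ with the following property. For every $n$ and every $\lambda\in\Lambda=\ell\mathbb N\cap[\lambda_0,\infty)$,
\begin{equation}\label{oracle}
|\widetilde D_\lambda-D|+|\widetilde\delta_\lambda-\delta|\le Cb_\lambda\Big(D+\frac{e^\lambda}{\sqrt n}\,\zeta_\lambda\Big),
\end{equation}
where $\zeta_\lambda\ge0$ is a random variable with $\E\zeta_\lambda^2\le1$, and $Cb_\lambda\le1/2$.
\end{theorem}

For $\tau\ge0$ let $\bar\tau=\max(\tau,n^{-1/2})$, and let $\lambda(\tau)$ be the smallest $\lambda\in\Lambda$ with $e^\lambda\ge\sqrt n\,\bar\tau$. This choice balances the two terms in \eqref{oracle} when $D=\bar\tau$, and gives the rate
\[
\rho_n(\tau)=\bar\tau^{\,1-\kappa}\,n^{-\kappa/2}\sqrt{\log(e\sqrt n\,\bar\tau)} .
\]
Our main result is that this rate, including its logarithmic factor, is optimal. Below, suprema are taken over all $(m,\delta)$ permitted by Assumptions A and B. Infima are taken over all estimators, which may use the covariates in any way.

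\begin{theorem}\label{thm2}
Let Assumptions A, B and C hold.
\begin{enumerate}
\item[(a)] Uniformly in $n\ge n_0$ and $n^{-1/2}\le\tau\le2$,
\[
\inf_{\check D}\sup_{D\le\tau}\E|\check D-D|\ \asymp\ \inf_{\check\delta}\sup_{D\le\tau}\E|\check\delta-\delta|\ \asymp\ \rho_n(\tau),
\]
and the rate is attained with $\lambda=\lambda(\tau)$. With no constraint on $D$, that is, for $\tau=2$, it is $n^{-\kappa/2}\sqrt{\log n}$.
\item[(b)] For $\alpha\in(0,1/2)$ there are positive constants $c_\alpha,C_\alpha,n_\alpha$ such that the following holds for $n\ge n_\alpha$ and $0\le\tau\le(1-\cos a)/4$. The test that rejects \eqref{H0} when $\widetilde D_{\lambda(\tau)}>\tau+C_\alpha\rho_n(\tau)$ has level $\alpha$, and has power at least $1-\alpha$ whenever $D\ge\tau+4C_\alpha\rho_n(\tau)$. Every test of level $\alpha$ has power at most $2\alpha$ at some permitted $(m,\delta)$ with $D\ge\tau+c_\alpha\rho_n(\tau)$.
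\item[(c)] Let $\widehat\tau=|\widetilde D_{\min\Lambda}|+n^{-1/2}$. Then $\widetilde D_{\lambda(\widehat\tau)}-D=O_p(\rho_n(D))$, uniformly in $(m,\delta)$.
\end{enumerate}
Assumption C is needed only for the lower bounds.
\end{theorem}

At $\tau=0$ the separation is $n^{-1/2}$ in $D$, or $n^{-1/4}$ in root mean square distance. The proof shows that knowledge of $\delta$ would not improve it. For a fixed positive tolerance the situation is different, because with known $\delta$ the estimator $1-\re\varphi_n(1)/\delta$ has error of order $n^{-1/2}$. By (c), no prior bound on $D$ is needed to reach the rate $\rho_n(D)$.

\begin{remark}
We obtain the least favourable priors by duality, an idea from \cite{LNS} that is developed in general in \cite{PW}. Hadamard's three-lines theorem was used to find minimax exponents in \cite{PSW}, and power laws governed by harmonic measure are classical in analytic continuation \cite{Trefethen}. In our problem $\pi$ is a saddle point of $h$, and this produces the factor $\sqrt{\log n}$.
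\end{remark}

We next return to the setting of \cite{HKMV}, in which the same data are used to fit the model and to assess it. Then $g$, the $\Delta_j$ and $D$ are random.

\begin{theorem}\label{thm3}
Let Assumption A hold, let $x_j\in\Omega$, and let $m$ be arbitrary. Let $g$ have the form \eqref{mobius}, with coefficients $\widehat\beta_0\in\Omega$ and $\widehat\beta_1\notin\Omega$ estimated from the data in any way, and let $\widehat\delta\in[0,1]$ be any estimator.
\begin{enumerate}
\item[(a)] Suppose that $\omega(1),\dots,\omega(N)>0$ for an integer $N>\pi/(\pi-a)$. There is a variable $\zeta\ge0$ with $\E\zeta^2\le1$ such that, on the event that all $e^{i\Delta_j}$ lie in some arc of length $2a$,
\[
D\le C\,\frac{\sqrt{T_n}+\zeta}{\sqrt n}.
\]
Here $C$ also depends on $N$ and $\omega$.
\item[(b)] On the event that all $|\Delta_j|\le a$, inequality \eqref{oracle} holds for every $\lambda\in\Lambda$ with a variable $\zeta_\lambda$ satisfying $\E\zeta_\lambda^2\le C\lambda^4$.
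\end{enumerate}
\end{theorem}

Part (a) covers the Poisson weights of \cite{HKMV} for every $a<\pi$, and the position of the arc need not be known. Under its conditions, a moderate value of $T_n$ does support the fitted regression function, to the order found optimal in Theorem \ref{thm2}(b). By part (b), reusing the data costs at most a power of $\log n$.

On the real line the window can be moved arbitrarily far from the support of the $\Delta_j$, and the loss relative to $n^{-1/2}$ almost disappears.

\begin{theorem}\label{thm4}
Let $Z_j=\Delta_j+\gamma\xi_j$, $j=1,\dots,n$, where the $\xi_j$ are independent standard Cauchy variables. Fix any $a>0$ and $0<\gamma_1<\gamma_0$. Then, as $n\to\infty$,
\[
\inf_{\check\gamma}\ \sup_{\max_j|\Delta_j|\le a,\ \gamma_1\le\gamma\le\gamma_0}\E|\check\gamma-\gamma|\ \asymp\ \sqrt{\frac{\log\log n}{n}} .
\]
\end{theorem}

\begin{remark}
All four theorems take the Cauchy shape of the errors as given. If that shape is in doubt, a large $T_n$ may be due to the error law, and $\widetilde D_\lambda$ need not estimate $D$. The results concern orders of magnitude. We have not evaluated the constants or studied the performance in small samples.
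\end{remark}

\section{Examples}\label{sec:ex}

\textbf{Example 1:} The exponent is close to one already for moderate concentrations. Before a Brownian motion started at $\pi$ can meet $K$ within the strip, it must reach one of the lines $\theta=a$ and $\theta=2\pi-a$. The formula for the harmonic measure in a half-strip gives
\[
1-\kappa\le\frac8\pi\arctan\exp\Big(-\frac{\pi(\pi-a)}{2\gamma_0}\Big).
\]
Suppose that $\delta\ge1/2$ and that $g$ is never wrong by more than a right angle. Then $\kappa>0.92$, so $D$ can be estimated with error $O(n^{-0.46})$, whatever the dimension of the covariates.

\medskip\noindent
\textbf{Example 2:} The arc condition of Theorem \ref{thm3}(a) can follow from monotonicity. Suppose that $m$ maps $\Omega$ once around itself, and that its argument increases at a rate of at least $v\in(0,1)$. The fitted M\"obius function has the same property on the observable event $|\widehat\beta_1|\le(1-v)/(1+v)$. Along an arc of length $l$, the argument of $m$ then grows by at most $2\pi-v(2\pi-l)$, and that of $g$ by at least $vl$. Their difference thus oscillates by at most $2\pi(1-v)$, and the condition holds with $a=\pi(1-v)$.

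\appendix

\section{Assumptions}\label{app:ass}

\textbf{Assumption A.} In \eqref{model}, the errors are independent and $WC(\delta)$, where $\delta\in[\delta_0,\delta_1]$ is unknown and $0<\delta_0<\delta_1<1$ are known.

\medskip\noindent
\textbf{Assumption B.} For a known $a\in(0,\pi)$, we have $|\Delta_j|\le a$ for $j=1,\dots,n$.

\medskip\noindent
\textbf{Assumption C.} The covariates $x_1,\dots,x_n$ are distinct. Hence every vector in $[-a,a]^n$ arises as $(\Delta_1,\dots,\Delta_n)$ for some $m$.

\section{Properties of the window}\label{app:window}

\begin{lemma}\label{lem1}
\begin{enumerate}
\item[(i)] On the strip, $h(z)\le C\dist(z,K)^{1/2}$.
\item[(ii)] Formula \eqref{kappa} holds, and for real $\lambda\ge1$,
\[
\int e^{\lambda h}\,d\sigma\asymp\int_a^{2\pi-a}(1-\cos\theta)e^{\lambda h(\theta)}\,\sigma(d\theta)\asymp\frac1{b_\lambda}.
\]
\item[(iii)] For $\lambda\in\ell\mathbb N$ with $\lambda\ge1$, the function $S_\lambda$ is holomorphic and $2\pi$-periodic in a neighbourhood of the strip, and nonnegative on $\mathbb R$. Moreover,
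\begin{align}
|S_\lambda(z)|&\le Cb_\lambda(\cosh y-\cos\theta)\,e^{\lambda h(z)},&&|y|\le\gamma_0,\label{S1}\\
\sum_tt^{2k}|s_t|^2e^{2\gamma_0|t|}&\le C(\lambda^kb_\lambda e^\lambda)^2,&&k=1,2.\label{S2}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By uniqueness in the Dirichlet problem, $h(\bar z)=h(-z)=h(z)$. By reflection, $h$ extends harmonically across the lines $y=\pm\gamma_0$, and from either side across $(-a,a)$. Near $a$ write $z=a+w^2$ with $\re w>0$. The function $h(a+w^2)$ vanishes on the imaginary axis, so it also extends by reflection. Therefore, near $a$,
\[
h(z)\le C\re w\le C\dist(z,K)^{1/2},\qquad |\nabla h(z)|\le C|z-a|^{-1/2}.
\]
The same holds near $-a$. Near the rest of $K$ we have $h\le C|y|$, and (i) follows.

(ii) The function $F=(W')^2=(h_\theta-ih_y)^2$ is single-valued and holomorphic off $K$. It equals $-h_y^2$ on both sides of $(-a,a)$ and on both boundary lines. By symmetry, its values on the two sides of $(-a,a)$ agree, and so do its values on the two lines. Hence $F$ extends to an elliptic function with periods $2\pi$ and $2i\gamma_0$, with at most simple poles at $\pm a$ and no other poles.

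The symmetries give $\nabla h(\pi)=0$, so $F$ has a zero of order at least two at $\pi$. Since $F\not\equiv0$, it has as many zeros as poles. Thus this zero is exactly double, there are no others, and both poles are present. It follows that
\[
F(z)=\frac{A^2}{\wp(z-\pi)-\wp(\pi-a)},
\]
where $A>0$ because $F=h_\theta^2$ on $(a,\pi)$. Integrating $h_\theta$ from $a$ to $\pi$ gives $\kappa=AI_1$. Integrating $h_y$ from $\pi$ to $\pi+i\gamma_0$ gives $1-\kappa=AI_2$. This proves \eqref{kappa}.

On $[0,2\pi]$ the function $h$ is symmetric about $\pi$, vanishes on $[0,a]$ and increases strictly on $[a,\pi]$, with $h_{\theta\theta}(\pi)=-A<0$. Laplace's method gives the two integral estimates.

(iii) The mean of $h$ over a horizontal period is linear in $y\in[0,\gamma_0]$, with slope $1/\ell$. Hence the periods of $W$ along horizontal circles above and below $K$ are $\mp2\pi i/\ell$. These two circles generate the homology of the slit cylinder, so $E=e^{\lambda W}$ is single-valued and periodic.

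On $(a,2\pi-a)$ we have $h_y=0$, so $E=e^{\lambda h}$ there, and consequently $E(\bar z)=\overline{E(z)}$. On $(-a,a)$ the two boundary values of $E$ are conjugate and have modulus one, so they are reciprocal. Therefore
\[
U=\cosh^2(\lambda W/2)=(E+2+E^{-1})/4
\]
is continuous, and hence holomorphic, across $(-a,a)$. It is bounded, so the singularities at $\pm a$ are removable.

We have $0\le U\le1$ on $K$, $U\ge e^{\lambda h}/4$ on $(a,2\pi-a)$, and $|U|\le e^{\lambda h}$ on the strip. By (ii), $c_\lambda\asymp b_\lambda$. Since $|1-\cos z|=\cosh y-\cos\theta$, this gives \eqref{S1}. Finally, $W'$ and $W''$ are bounded on the lines $y=\pm\gamma_0$, so $|S_\lambda^{(k)}|\le C\lambda^kb_\lambda e^\lambda$ there. Parseval's identity on these lines gives \eqref{S2}.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{app:thm1}

Write $S=S_\lambda$ and $e_t=\varphi_n(t)-\varphi(t)$. Let $M(u)$ be $M_n(u)$ with $\varphi$ in place of $\varphi_n$, and put $\Xi=\sup_{0\le u\le\gamma_0}|M_n(u)-M(u)|$.

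\emph{Step 1: the sign of $M$.} For $0<\eta\le\gamma_0$ we have $P_\eta\ge\tanh(\eta/2)\ge c_0\eta$. Since $S\ge0$ and $\int S\,d\sigma=1$, also $P_\eta*S\ge c_0\eta$. Hence
\begin{equation}\label{left}
M(\gamma-\eta)=\int P_\eta*S\,d\mu_n\ge c_0\eta,\qquad 0<\eta\le\gamma .
\end{equation}
To the right of $\gamma$ we use the identity
\begin{equation}\label{cosh}
e^{\eta|t|}=e^{\eta t}+e^{-\eta t}-e^{-\eta|t|}.
\end{equation}
Together with Assumption B, \eqref{S1} and Lemma \ref{lem1}(i), it gives
\begin{align*}
M(\gamma+\eta)&=\int\{S(\theta+i\eta)+S(\theta-i\eta)-P_\eta*S(\theta)\}\,\mu_n(d\theta)\\
&\le Cb_\lambda e^{C_1\lambda\sqrt\eta}(D+\eta^2)-c_0\eta .
\end{align*}
Choose $\eta_0\in(0,1]$ with $C_1\sqrt{\eta_0}\le\kappa/2$. For $\eta\le\lambda^{-2}$, the first term in the last line is at most $Cb_\lambda(D+\eta)$. For $\lambda^{-2}<\eta\le\eta_0$, it is at most $C\lambda^{5/2}e^{-\kappa\lambda/2}\eta$. So, if $\lambda_0$ is large enough,
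\begin{equation}\label{right}
M(\gamma+\eta)\le C_2b_\lambda D-c_0\eta/2,\qquad 0\le\eta\le\min(\eta_0,\gamma_0-\gamma).
\end{equation}

\emph{Step 2: a pathwise bound.} By \eqref{left}, $\widetilde\gamma_\lambda\ge\gamma-\Xi/c_0$. Put $\eta^*=2(C_2b_\lambda D+\Xi)/c_0$. If $\eta^*$ lies in the range of \eqref{right}, then $M_n(\gamma+\eta^*)\le0$, so $\widetilde\gamma_\lambda\le\gamma+\eta^*$. The same bound is trivial if $\eta^*>\gamma_0-\gamma$. If $\eta^*>\eta_0$, then $\widetilde\gamma_\lambda-\gamma\le\gamma_0\eta^*/\eta_0$. In all cases $|\widetilde\gamma_\lambda-\gamma|\le C(b_\lambda D+\Xi)$. Since $D=1-e^\gamma\re\varphi(1)$,
\begin{equation}\label{path}
|\widetilde D_\lambda-D|+|\widetilde\delta_\lambda-\delta|\le C(b_\lambda D+\Xi+|e_1|).
\end{equation}

\emph{Step 3: the stochastic term.} The residual angles are independent, and their densities are at most $\coth(\gamma_1/2)$. By Parseval's identity, every absolutely summable sequence $(v_t)$ therefore satisfies
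\begin{equation}\label{var}
\E\Big|\sum_tv_te_t\Big|^2\le\frac Cn\sum_t|v_t|^2 .
\end{equation}
Split the series for $M_n-M$ at $t_0=(1-\kappa)\lambda/\gamma_0$. Since $|s_t|\le s_0=1$, the part with $|t|\le t_0$ is bounded, uniformly in $u$, by $\sum_{|t|\le t_0}e^{\gamma_0|t|}|e_t|$. The root mean square of this sum is at most $Ce^{(1-\kappa)\lambda}/\sqrt n\le Cb_\lambda e^\lambda/\sqrt n$.

The other part, $G(u)=\sum_{|t|>t_0}s_te^{u|t|}e_t$, is defined for all $u\le\gamma_0$ and tends to zero as $u\to-\infty$. By Minkowski's inequality, \eqref{var} and \eqref{S2},
\begin{align*}
\Big(\E\sup_u|G(u)|^2\Big)^{1/2}&\le\int_{-\infty}^{\gamma_0}\big(\E|G'(u)|^2\big)^{1/2}du\\
&\le\frac{C\lambda b_\lambda e^\lambda}{\sqrt n}\int_{-\infty}^{\gamma_0}e^{-t_0(\gamma_0-u)}du\le\frac{Cb_\lambda e^\lambda}{\sqrt n}.
\end{align*}
Also $\E|e_1|^2\le1/n$ and $b_\lambda e^\lambda\ge1$. Now \eqref{oracle} follows from \eqref{path}. Increasing $\lambda_0$ ensures that $Cb_\lambda\le1/2$. \qed

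\section{Proof of Theorem \ref{thm2}}\label{app:thm2}

\subsection*{Upper bounds}

For $\lambda=\lambda(\tau)$ we have $e^\lambda\asymp\sqrt n\,\bar\tau$ and $b_\lambda\bar\tau\asymp\rho_n(\tau)$. So \eqref{oracle} gives
\[
|\widetilde D_\lambda-D|+|\widetilde\delta_\lambda-\delta|\le\tfrac12(D-\tau)_++C'\rho_n(\tau)(1+\zeta_\lambda).
\]
This proves the upper bounds in (a). For (b), take $C_\alpha=C'(1+\alpha^{-1/2})$. Under \eqref{H0}, and under the stated alternative, the test can err only if $\zeta_\lambda\ge\alpha^{-1/2}$. This event has probability at most $\alpha$.

For (c), apply \eqref{oracle} with $\lambda_*=\min\Lambda$. It shows that $\widehat\tau/\max(D,n^{-1/2})$ and its reciprocal are at most $C(1+\zeta_{\lambda_*})$. Hence
\[
|\lambda(\widehat\tau)-\lambda(D)|\le C+\log(1+\zeta_{\lambda_*}).
\]
Outside an event of arbitrarily small probability, $\lambda(\widehat\tau)$ is thus one of a bounded number of nonrandom values within a bounded distance of $\lambda(D)$. Applying \eqref{oracle} to each of them proves (c).

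\subsection*{Lower bounds}

The next lemma shows that a change of concentration can be almost exactly offset by moving a small amount of mass within $[-a,a]$. We write $\|\cdot\|_2$ for the norm of the real space $L^2(\sigma)$, and $\|\nu\|$ for the total variation of a measure $\nu$.

\begin{lemma}\label{lem2}
There are constants $C_3>0$ and $0<\eta_1\le\min(1,\gamma_0-\gamma_1)$ with the following property. Let $\lambda\ge1$ and $0<\eta\le\eta_1$, and suppose that $q=C_3\eta/b_\lambda\le1/4$. For every $\theta_0\in[-a,a]$ there are probability measures $\mu,\mu'$ on $[-a,a]$, each with mass at least $1-2q$ at $\theta_0$, such that
\begin{equation}\label{close}
\|P_{\gamma_0-\eta}*\mu-P_{\gamma_0}*\mu'\|_2\le Cqe^{-\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a dual inequality.} We show that, for $\psi\in L^2(\sigma)$ and $V=P_{\gamma_0}*\psi$,
\begin{equation}\label{dual}
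\sup_K|P_{\gamma_0-\eta}*\psi-V|\le q\Big(\sup_K|V|+e^{-\lambda}\|\psi\|_2\Big).
\end{equation}
By continuity and homogeneity, we may assume that $\psi$ is a trigonometric polynomial and that the bracket equals one. Then $V$ is entire, $\log|V|\le0$ on $K$, and $\|V(\cdot\pm i\gamma_0)\|_2\le\|\psi\|_2\le e^\lambda$.

The subharmonic function $\log|V|$ is bounded by its integral against harmonic measure in the slit cylinder \cite[Chapter 4]{Ransford}. Seen from $z$, the boundary lines have harmonic measure $h(z)$. On these lines the measure is dominated by that of the unslit cylinder, whose density is bounded when $|y|\le\gamma_0/2$. Using $\log|V|\le\lambda+e^{-\lambda}|V|$ on the lines, we obtain
\[
|V(z)|\le Ce^{\lambda h(z)},\qquad |y|\le\gamma_0/2 .
\]
By Lemma \ref{lem1}(ii), $\int|V|\,d\sigma\le C/b_\lambda$. Choose $\eta_1\le\min(1,\gamma_0-\gamma_1,\gamma_0/4)$ so that $h\le\kappa/2$ within distance $2\eta_1$ of $K$. Cauchy's estimate then gives $|V''|\le Ce^{\kappa\lambda/2}\le C/b_\lambda$ within distance $\eta_1$ of $K$. By \eqref{cosh},
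\begin{align*}
P_{\gamma_0-\eta}*\psi(\theta)-V(\theta)={}&V(\theta+i\eta)+V(\theta-i\eta)-2V(\theta)\\
&-\frac12\int_{-\pi}^{\pi}P_\eta(v)\{V(\theta+v)+V(\theta-v)-2V(\theta)\}\,\sigma(dv).
\end{align*}
Let $\theta\in K$. The first line on the right is at most $C\eta^2/b_\lambda$ in modulus. In the integral we have $P_\eta(v)\le C\eta/v^2$. We use the bound on $V''$ for $|v|\le\eta_1$, and the bounds on $\int|V|\,d\sigma$ and $|V(\theta)|$ for $|v|>\eta_1$. The total is at most $C_3\eta/b_\lambda$ for a suitable $C_3$, which proves \eqref{dual}.

\emph{Step 2: separation.} Let $\mathcal B$ be the set of all functions $P_{\gamma_0}*\nu+f$, where $\nu$ is a signed measure on $[-a,a]$ with $\|\nu\|\le1$ and $\|f\|_2\le e^{-\lambda}$. This set is convex and weakly compact in $L^2(\sigma)$, and its support function is the bracket in \eqref{dual}. By \eqref{dual} and the Hahn--Banach theorem, every finite positive measure $p$ on $[-a,a]$ therefore admits a representation
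\begin{equation}\label{rep}
P_{\gamma_0-\eta}*p=P_{\gamma_0}*(p+\nu)+f,\qquad\|\nu\|\le q\|p\|,\quad\|f\|_2\le qe^{-\lambda}\|p\| .
\end{equation}

\emph{Step 3: positivity.} The measure $p+\nu$ need not be positive, so we iterate. Let $p_0$ be the unit mass at $\theta_0$. Given $p_k$, take $\nu_k$ and $f_k$ from \eqref{rep}, and put $p_{k+1}=\nu_k^-$. Then $\|\nu_k\|\le q^{k+1}$ and $\|f_k\|_2\le q^{k+1}e^{-\lambda}$. The measures
\[
p=\sum_kp_k=p_0+\sum_k\nu_k^-,\qquad p'=\sum_k(p_k+\nu_k)=p_0+\sum_k\nu_k^+
\]
are positive, with total masses in $[1,1+2q]$. Summing \eqref{rep} gives
\[
\|P_{\gamma_0-\eta}*p-P_{\gamma_0}*p'\|_2\le2qe^{-\lambda}.
\]
Integrating the difference shows that the two masses differ by at most $2qe^{-\lambda}$. Hence $\mu=p/\|p\|$ and $\mu'=p'/\|p'\|$ satisfy \eqref{close}.
\end{proof}

Put $\tau_0=(1-\cos a)/4\le1/2$, and first let $n^{-1/2}\le\tau\le\tau_0$. Choose
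\[
\lambda=\lambda_1+\log(\sqrt n\,\tau),\qquad q=\epsilon\tau,\qquad\eta=qb_\lambda/C_3,
\]
where $\lambda_1\ge1$ is a large constant and $\epsilon\le1/8$ is a small one. Then $\eta\asymp\epsilon\rho_n(\tau)$. As $b_\lambda$ is bounded, we also have $\eta\le\min(\eta_1,\tau)$ for small $\epsilon$.

Apply Lemma \ref{lem2} with $\theta_0=0$ and with $\theta_0=a$, and mix the two pairs of measures with weights $1-s$ and $s$. For every $s\in[0,1]$, the resulting pair $(\mu,\mu')$ satisfies \eqref{close}. Write $d=\int(1-\cos\theta)\,d\mu$ and $d'=\int(1-\cos\theta)\,d\mu'$. Comparing the first Fourier coefficients in \eqref{close} gives
\[
|e^\eta(1-d)-(1-d')|\le\frac{C\eta}{b_\lambda e^\lambda}\le\frac\eta8
\]
if $\lambda_1$ is large. Since $\eta/2\le1-e^{-\eta}\le\eta$, it follows that
\begin{equation}\label{sep}
\eta/8\le d-d'\le2\eta\qquad\text{whenever }d'\le1/2 .
\end{equation}
For $s=0$ we have $d,d'\le4q\le\tau/2$, and for $s=1$ we have $d'\ge(1-2q)(1-\cos a)\ge\tau$. For part (a) we take $s=0$. For part (b) we choose $s$ so that $d'=\tau-\eta/16$, and then $d\ge\tau+\eta/16$.

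Consider two priors, both available under Assumption C. Under the first, $\delta=\delta_0e^\eta$ and the $\Delta_j$ are i.i.d.\ from $\mu$. Under the second, $\delta=\delta_0$ and the $\Delta_j$ are i.i.d.\ from $\mu'$. The residual angles, which determine the data, are then i.i.d.\ with one of the two densities in \eqref{close}. The second density is at least $\tanh(\gamma_0/2)$. Bounding the Kullback--Leibler divergence by the chi-squared divergence, we find that the divergence between the two laws of the sample is at most
\[
Cnq^2e^{-2\lambda}\le C\epsilon^2 .
\]
By Pinsker's inequality, their total variation distance is at most $C\epsilon$.

Under the two priors, $D$ has mean $d$ or $d'$ and variance at most $C\tau/n$. Moreover,
\[
\frac{\tau}{n\eta^2}\le\frac C{\epsilon^2}\,\tau^{2\kappa-1}n^{\kappa-1}\le\frac C{\epsilon^2}\max(n^{\kappa-1},n^{-1/2}).
\]
So $D$ is within $\eta/32$ of its mean with probability $1-o(1)$, uniformly in $\tau$.

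In case (a), both priors thus concentrate on $\{D\le\tau\}$. By \eqref{sep}, their values of $D$ are separated by $\eta/16$, and their values of $\delta$ differ by at least $\delta_0\eta$. Any estimator of either quantity therefore errs by at least $c\eta$, with probability at least $(1-C\epsilon-o(1))/2$, at some permitted parameter with $D\le\tau$. This proves (a) for $\tau\le\tau_0$. For $\tau_0<\tau\le2$ it follows from $\rho_n(\tau)\asymp\rho_n(\tau_0)$.

In case (b), the second prior concentrates on \eqref{H0} and the first on $\{D\ge\tau+\eta/32\}$. A test of level $\alpha$ has average power at most $\alpha+C\epsilon+o(1)$ under the first. Taking $C\epsilon\le\alpha/2$ proves (b) for $\tau\ge n^{-1/2}$.

Finally, let $\tau<n^{-1/2}$, so that $\rho_n(\tau)=n^{-1/2}$. Keep $\delta=\delta_0$. Under the null hypothesis, let all $\Delta_j$ equal $\arccos(1-\tau)$. Under the alternative, replace each of them by $a$ with probability $\epsilon/\sqrt n$, independently. The divergence between the two laws of the sample is again at most $C\epsilon^2$. Each replacement increases $nD$ by at least $3\tau_0$, so $D\ge\tau+\tau_0\epsilon/\sqrt n$ with probability $1-o(1)$ under the alternative. The same argument completes the proof. \qed

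\section{Proof of Theorem \ref{thm3}}

Define $\varphi$ by \eqref{phi}, now with a random $\mu_n$. Then
\[
e_t=\varphi_n(t)-\varphi(t)=\frac1n\sum_jg(x_j)^{-t}(Y_j^t-\E Y_j^t).
\]
Order the covariates by their arguments. Since $g$ is a homeomorphism of $\Omega$, the sequence $g(x_j)^{-t}$ has total variation at most $2\pi|t|$. Summation by parts gives
\[
|e_t|\le\frac{1+2\pi|t|}{n}\max_{k\le n}\Big|\sum_{j\le k}(Y_j^t-\E Y_j^t)\Big| .
\]
The right-hand side does not involve $g$. By Doob's inequality,
\begin{equation}\label{doob}
\E|e_t|^2\le4(1+2\pi|t|)^2/n .
\end{equation}

(a) Put $r=\widehat\delta/\delta$ and $R=\max_{1\le t\le N}|\int e^{it\theta}d\mu_n-r^t|$. By \eqref{Tn} and \eqref{doob},
\[
R\le\delta_0^{-N}\max_{1\le t\le N}\big(|\varphi_n(t)-\widehat\delta^{\,t}|+|e_t|\big)\le C(\sqrt{T_n}+\zeta)/\sqrt n
\]
with $\E\zeta^2\le1$. Since $D\le1-r+R$, it is enough to show that $1-r\le CR$ when $r<1$.

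Let $\theta_*$ be the point opposite to the centre of the arc that carries $\mu_n$. Using the Fej\'er--Korovkin kernel, define
\[
Q(\theta)=|1-re^{i\theta}|^2\{\cos(\theta-\theta_*)-\cos(\pi-a)\}\Big|\sum_{k=1}^{N-1}\sin\frac{k\pi}N\,e^{ik(\theta-\theta_*)}\Big|^2 .
\]
This is a trigonometric polynomial of degree at most $N$, with coefficients bounded in terms of $N$. It is nonpositive on the arc, so $\int Q\,d\mu_n\le0$. Its integral against the density $(1-r^2)/|1-re^{i\theta}|^2$, whose Fourier coefficients are $r^{|t|}$, equals
\[
(1-r^2)\frac N2\Big\{\cos\frac\pi N-\cos(\pi-a)\Big\}\ge c(1-r),
\]
because $\pi/N<\pi-a$. The two integrals differ by at most $CR$, which proves (a).

(b) Steps 1 and 2 of Appendix \ref{app:thm1} are pathwise, so \eqref{path} holds on the stated event. Also $\Xi\le\sum_{t\ne0}|s_t|e^{\gamma_0|t|}|e_t|$. By \eqref{doob}, the Cauchy--Schwarz inequality and \eqref{S2} with $k=2$,
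\[
(\E\Xi^2)^{1/2}\le\frac C{\sqrt n}\sum_{t\ne0}|t||s_t|e^{\gamma_0|t|}\le\frac{C\lambda^2b_\lambda e^\lambda}{\sqrt n}.
\]
Together with \eqref{doob} for $t=1$, this proves (b). \qed

\section{Proof of Theorem \ref{thm4}}

In this appendix $P_\gamma(\theta)=\gamma/\{\pi(\gamma^2+\theta^2)\}$, integrals are with respect to Lebesgue measure on $\mathbb R$, and $n$ is large.

\subsection*{Upper bound}

Let $N=\lceil\log^2n\rceil$, $L=\log N$ and $S(z)=\tanh^{2N}(\pi z/(8\gamma_0))$. From
\[
|\tanh(v+iw)|^2=\frac{\cosh2v-\cos2w}{\cosh2v+\cos2w}
\]
we get
\begin{equation}\label{tanh}
|S(\theta+iy)|\le\exp\big(-cNe^{-\pi|\theta|/(4\gamma_0)}\big),\qquad|y|\le3\gamma_0/2 .
\end{equation}
On the real axis $S\ge0$, and $S(\theta)\ge1/2$ for $|\theta|\ge CL$. Hence $P_\eta*S\ge c\eta/L$ on $[-a,a]$ for $0<\eta\le\gamma_0$.

For $0\le u\le\gamma_0$ put
\[
\psi_u=S(\cdot+iu)+S(\cdot-iu)-P_u*S,\qquad M_n(u)=\frac1n\sum_j\psi_u(Z_j),
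\]
where $\psi_0=S$. Let $M=\E M_n$, and define $\widetilde\gamma$ and $\Xi$ as before. The function $S-1$ decays exponentially in the strip. By \eqref{cosh}, the Fourier transform of $\psi_u-1$ is therefore $e^{u|t|}$ times that of $S-1$. So $P_\gamma*\psi_{\gamma-\eta}=P_\eta*S$ and $P_\gamma*\psi_{\gamma+\eta}=\psi_\eta$. With \eqref{tanh}, this gives
\[
M(\gamma-\eta)\ge c\eta/L,\qquad M(\gamma+\eta)\le2e^{-cN}-c\eta/L
\]
whenever the arguments lie in $[0,\gamma_0]$. As in Step 2 of Appendix \ref{app:thm1},
\[
|\widetilde\gamma-\gamma|\le CL(\Xi+e^{-cN}).
\]

It remains to bound $\Xi$. We have
\begin{align*}
\partial_u\psi_u(\theta)={}&iS'(\theta+iu)-iS'(\theta-iu)\\
&-\frac12\int\partial_uP_u(v)\{S(\theta+v)+S(\theta-v)-2S(\theta)\}\,dv,
\end{align*}
and $|\partial_uP_u(v)|\le v^{-2}$. Put $c_1=\gamma_0/\pi$. By \eqref{tanh} and Cauchy's estimates, $S$, $S'$ and $S''$ are uniformly bounded for $|y|\le\gamma_0$, and they are $O(e^{-c\sqrt N})$ if also $|\theta|\le3c_1L/2$. Thus $|\psi_0|$ and $|\partial_u\psi_u|$ are at most $C$ everywhere, and at most $C/L$ for $|\theta|\le c_1L$.

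Since $\mathbb P(|Z_j|>c_1L)\le C/L$, the second moments of $\psi_0(Z_j)$ and $\partial_u\psi_u(Z_j)$ are at most $C/L$. Therefore
\[
\E\Xi\le\E|M_n(0)-M(0)|+\int_0^{\gamma_0}\E|M_n'(u)-M'(u)|\,du\le\frac C{\sqrt{nL}} .
\]
Hence $\E|\widetilde\gamma-\gamma|\le C\sqrt{L/n}$, and $L\asymp\log\log n$.

\subsection*{Lower bound}

We repeat the proof of Lemma \ref{lem2} with the dual pair of norms
\[
\|\psi\|_\circ^2=\int\psi^2P_1,\qquad\|f\|_*^2=\int f^2/P_1 .
\]
Let $e^\lambda=\sqrt n$ and $V=P_{\gamma_1}*\psi$, and suppose that $\sup_{[-a,a]}|V|+e^{-\lambda}\|\psi\|_\circ=1$.

The function $V$ is holomorphic for $|y|<\gamma_1$. For $|y|\le\gamma_1/2$ we have $|P_{\gamma_1}(\theta+iy)|\le CP_1(\theta)$, so $|V(\theta+iy)|^2\le C(P_1*\psi^2)(\theta)$. The inequalities $P_1*P_1\le2P_1$ and $P_1(\theta-v)\le2(1+\theta^2)P_1(v)$ then give
\begin{equation}\label{Vline}
\int V^2P_1\le Ce^{2\lambda},\qquad|V(\theta+iy)|\le C(1+|\theta|)e^\lambda .
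\end{equation}
Thus $V(z)/(z+i\gamma_1)$ is bounded by $Ce^\lambda$ on the strip $|y|\le\gamma_1/2$, and by $C$ on $[-a,a]$. By the two-constants theorem \cite[Chapter 4]{Ransford}, it is bounded by $Ce^{\lambda(1-h_1(z))}$, where $h_1$ is the harmonic measure of $[-a,a]$ in this strip.

Harnack's inequality, applied along a chain of discs, gives $h_1(\theta+iy)\ge ce^{-C|\theta|}$ for $|y|\le\gamma_1/4$. Now put $L=c_2\log\lambda$ with a small constant $c_2$. Then
\[
|V(\theta+iy)|\le CLe^{\lambda-\sqrt\lambda},\qquad|\theta|\le2L,\quad|y|\le\gamma_1/4 .
\]
By Cauchy's estimate, $V''$ satisfies the same bound on $[-L-a,L+a]$. For $|\theta|\le a$ we obtain
\begin{align*}
|P_{\gamma_1+\eta}*\psi(\theta)-V(\theta)|&\le\eta\int\frac{|V(\theta+v)+V(\theta-v)-2V(\theta)|}{v^2}\,dv\\
&\le C\eta\big(L^2e^{\lambda-\sqrt\lambda}+e^\lambda L^{-1/2}\big)\le q,
\end{align*}
where $q=C_4\eta e^\lambda/\sqrt{\log\lambda}$. Here we split the integral at $|v|=L$, and used \eqref{Vline} and the Cauchy--Schwarz inequality for the outer part.

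This is the analogue of \eqref{dual}. Choose $\eta$ so that $q$ is a small constant, which means that $\eta\asymp\sqrt{\log\log n/n}$. Since $|\int f|\le\|f\|_*$, Steps 2 and 3 of Lemma \ref{lem2} apply with $\|\cdot\|_*$ in place of $\|\cdot\|_2$, and with $(\gamma_1+\eta,\gamma_1)$ in place of $(\gamma_0-\eta,\gamma_0)$. They give probability measures $\mu,\mu'$ on $[-a,a]$ with
\[
\|P_{\gamma_1+\eta}*\mu-P_{\gamma_1}*\mu'\|_*\le Cq/\sqrt n .
\]
As $P_{\gamma_1}*\mu'\ge cP_1$, the chi-squared divergence between these two densities is at most $Cq^2/n$. Draw the $\Delta_j$ independently from $\mu$ with $\gamma=\gamma_1+\eta$, or from $\mu'$ with $\gamma=\gamma_1$. For small $q$, the two laws of the sample are within total variation distance $1/2$. Every estimator therefore has maximal risk at least $c\eta$. \qed

\begin{thebibliography}{99}
\bibitem{AP} P.~M. Aronow and P.~Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
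\bibitem{Baraud} Y.~Baraud. Confidence balls in Gaussian regression. \emph{Ann. Statist.}, 32:528--551, 2004.
\bibitem{BM} C.~Butucea and C.~Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli}, 11:309--340, 2005.
\bibitem{HKMV} K.~Halaj, B.~Klar, B.~Milo\v sevi\'c and M.~Veljovi\'c. On the application of Jammalamadaka--Jim\'enez Gamero--Meintanis test for circular regression model assessment. arXiv:2411.19205, 2024.
\bibitem{Ishwaran} H.~Ishwaran. Identifiability and rates of estimation for scale parameters in location mixture models. \emph{Ann. Statist.}, 24:1560--1571, 1996.
\bibitem{JJM} S.~R. Jammalamadaka, M.~D. Jim\'enez-Gamero and S.~G. Meintanis. A class of goodness-of-fit tests for circular distributions based on trigonometric moments. \emph{SORT}, 43, 2019.
\bibitem{KSS} S.~Kato, K.~Shimizu and G.~S. Shieh. A circular--circular regression model. \emph{Statist. Sinica}, 18:633--645, 2008.
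\bibitem{Kotekal} S.~Kotekal. Variance estimation in compound decision theory under boundedness. In \emph{Advances in Neural Information Processing Systems 37}, 2024.
\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.
\bibitem{Li} K.-C. Li. Honest confidence regions for nonparametric regression. \emph{Ann. Statist.}, 17:1001--1008, 1989.
\bibitem{Lindsay} B.~G. Lindsay. Moment matrices: applications in mixtures. \emph{Ann. Statist.}, 17:722--740, 1989.
\bibitem{MFC} A.~Meil\'an-Vila, M.~Francisco-Fern\'andez and R.~M. Crujeiras. Goodness-of-fit tests for parametric regression models with circular response. arXiv:2008.13473, 2020.
\bibitem{PSW} Y.~Polyanskiy, A.~T. Suresh and Y.~Wu. Sample complexity of population recovery. In \emph{Conference on Learning Theory}, 2017.
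\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{SVB} M.~Schwarz and S.~Van Bellegem. Consistent density deconvolution under partially known error distribution. \emph{Statist. Probab. Lett.}, 80:236--241, 2010.
\bibitem{SGWH} Y.~Shen, C.~Gao, D.~Witten and F.~Han. Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.}, 48:3589--3618, 2020.
\bibitem{Trefethen} L.~N. Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT}, 60:901--915, 2020.
\end{thebibliography}

\end{document}
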